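# Causal Discovery as a Game with Unequal Costs and Finite Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Eberhardt (2008) showed that a Scientist who manipulates one variable at a time needs $(2N-1)/3$ experiments in expectation to identify an adversarially chosen causal graph on $N>3$ variables. His game charges all experiments equally and forbids errors. We lift each restriction. If a wrong edge costs $\lambda$, the value of the game is within 2 of
$$N\min_{b\in\{1,2,\dots\}}\frac{12+\lambda b(b-1)}{6(b+2)},$$
for every $N$ and $\lambda>0$. If errors are forbidden, passive observation is free, and Nature secretly assigns intervention costs $w_1\ge\dots\ge w_N$ to the variables, the value is exactly $\frac23\sum_i w_i-\frac16(w_{N-1}+w_N)$. Both results come from guarantees that hold for each variable separately. In particular, there are three pure strategies that each identify every graph, and each variable is left untouched by at least one of them.

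**Keywords:** causal discovery, interventions, search strategy, game theory, intervention costs, structural Hamming distance

## 1. Introduction

Passive observation usually leaves the directions of some causal relations open, and a scientist must choose experiments to settle them. Eberhardt (2008), following Wald (1950), treats this choice as a zero-sum game. Nature fixes a directed acyclic graph (DAG) on $N$ causally sufficient variables. The Scientist performs experiments, each manipulating at most one variable, until she can name the graph. His main theorem gives the value $\frac23N-\frac13$ for $N>3$. He proposes unequal costs, and payoffs that depend on the size of an error, as subjects for later work.

Neither extension is just a calculation on complete graphs. The Scientist's strategy has to work for every DAG, and choosing variables uniformly at random can put one variable into almost every sequence of experiments. We construct strategies that control, in every DAG, both the probability that a given variable is manipulated and the expected number of errors at that variable.

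This determines the value for every error penalty up to an absolute constant, and the exact value for every list of hidden costs. It also gives a strategy for the original game that attains Eberhardt's value with a guarantee for each variable.

## 2. Earlier Worst Case Analyses

The table lists the closest bounds. The last two rows are proved here, and $W$ denotes the sum of the costs.

| Strategies | Variables per experiment | Loss | Worst case expected loss | Source |
|---|---|---|---|---|
| Pure | one | experiments | $N-1$ | Eberhardt et al. (2006) |
| Mixed | one | experiments | $(2N-1)/3$ | Eberhardt (2008) |
| Mixed | any number | experiments | $\Theta(\log\log N)$ | Hu et al. (2014) |
| Mixed | one | experiments and errors | $c(\lambda)N\pm2$ | Theorem 2 |
| Mixed | one | hidden costs | $\frac23W-\frac16(w_{N-1}+w_N)$ | Theorem 3 |

Shanmugam et al. (2015) treat interventions of bounded size. Kocaoglu et al. (2017) and Lindgren et al. (2018) study unequal costs for non-adaptive designs. Choo and Shiragur (2023) give an adaptive algorithm for known costs that is within a factor $O(\log^2N)$ of the largest cost of verifying a graph in the equivalence class. Ghassami et al. (2018) approximately maximize the number of edges oriented by a non-adaptive design of given size. These guarantees for costs and budgets are relative to a benchmark for the given equivalence class. To our knowledge, the sharp minimax constants for costs and errors had not been determined.

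Several of our ingredients are borrowed. The lower bound in Theorem 2 adds a stopping option to Eberhardt's recurrence, which turns it into the recurrence for quicksort with a cutoff (Sedgewick, 1977). The density $2/(b+2)$ occurs there and in the winnowing method of Schleimer et al. (2003). Bender et al. (2024) keep the distribution of a random partition of a list fixed under insertions. Squires et al. (2020) organize interventions along a clique tree, and Choo et al. (2022) analyze them through the covered edges of Chickering (1995). Our main new step carries an insertion rule for lists over to all DAGs without loss.

## 3. An Analysis Variable by Variable

For a mixed strategy and a true graph $G$, let $P_G(v)$ be the probability that $v$ is ever manipulated. Eberhardt's theorem bounds $\sum_vP_G(v)$. It does not control the individual terms.

For example, let $G$ be a star whose centre causes all other variables. An edge of this graph can be oriented only by manipulating one of its ends. Under uniform choices, the centre escapes only if all the leaves are drawn before it, so it is manipulated with probability $1-1/N$. If the centre carries all the cost, the uniform strategy pays almost $W$.

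We therefore seek bounds on $P_G(v)$ that hold for all $G$ and $v$. Such a bound applies to all cost assignments at once, whether or not the Scientist knows them. We treat errors in the same way, by charging each wrongly oriented edge to its true head.

## 4. The Game with Costs and Penalties

Nature chooses a DAG $G$ without seeing the Scientist's random choices. A passive observation returns the d-separation relations of $G$. An intervention on $v$ returns those of $G$ with the edges into $v$ deleted. The Scientist chooses experiments adaptively and ends by declaring any DAG. We may assume that she never repeats an experiment. The *value* is the least worst case expected loss of a mixed strategy.

- In the **original game**, every experiment, including a passive observation, costs 1. A wrong declaration has infinite loss.
- In the **penalty game**, every experiment costs 1. She also pays $\lambda>0$ for each pair of variables on which her graph differs from $G$.
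- In the **cost game**, passive observation is free and a wrong declaration has infinite loss. The intervention costs are $w_1\ge\dots\ge w_N\ge0$, with sum $W$. They are *hidden* if Nature secretly assigns them to the variables, and *public* if the assignment is fixed and known.

The *information set* consists of the DAGs consistent with the results so far. After a passive observation, its members have the same adjacencies. An edge is *resolved* if they also agree on its direction. The connected components formed by the unresolved edges are chordal, and we call them simply *components*. A *perfect ordering* of a component is an ordering in which the earlier neighbours of each variable form a clique. The true graph orders every clique linearly, and the *position* of a variable in a clique is its rank in that order, starting from 1.

### 4.1 Example: Three Variables

Consider the complete graph with causal order $X,Z,Y$. Suppose that the Scientist has established $X\to Y$, and that in doing so she spared each of $X$ and $Y$ with probability $1/3$. She cannot have spared both. So with probability exactly $1/3$ she has manipulated both. In that case she already knows where $Z$ lies and can spare it. Otherwise she manipulates $Z$.

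Each of the three variables has now been spared with probability $1/3$, and the argument can be repeated when a fourth variable falls between two consecutive ones. This resembles the three-colouring of a triangulated polygon in Fisk (1978), where each new vertex takes the colour that its two neighbours leave free.

## 5. General Results

**Theorem 1.** *For every integer $b\ge1$ there is a mixed strategy, using one passive observation, such that for every DAG and every variable $v$:*

1. *$v$ is manipulated with probability at most $\dfrac{2}{b+2}$;*
2. *the declared adjacencies are correct, and the expected number of true edges into $v$ that are declared in the wrong direction is at most $\dfrac{b(b-1)}{6(b+2)}$.*

*For $b=1$ the strategy never errs and is the uniform mixture of three pure strategies.*

A single pure strategy needs $N-1$ experiments in the worst case. One three-way random choice thus brings this down to at most $\frac23N+1$ in expectation.

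To describe the strategy, call $M\subseteq\mathbb Z$ a *pattern* if it is unbounded in both directions and its consecutive elements differ by at most $b+1$. Its elements are *marks*. A *span* is a pair $(p,q)$ of consecutive marks, and it is *full* if $q-p=b+1$. The *span at* an integer $d$ is the one with $p\le d<q$.

The pattern $\mathrm{Ins}(M,d)$ is obtained in two steps. First increase every mark larger than $d$ by one. Then add the mark $d+1$ if the span of $M$ at $d$ was full.

In a component, fix a perfect ordering $x_1,\dots,x_n$. Let $S_i$ be the set of earlier neighbours of $x_i$, and put $K_i=S_i\cup\{x_i\}$. Let $\pi(i)$ be the largest index of a member of $S_i$, or 0 if $S_i$ is empty. Let $d_i$ be the number of true parents of $x_i$ in $S_i$.

**Strategy A.** *Observe passively. Draw $M_0$ uniformly from the $\binom{b+2}{2}$ patterns $a+k\mathbb Z$ with $1\le k\le b+1$ and $0\le a<k$. In each component, for $i=1,\dots,n$, manipulate $x_i$ exactly when the span of $M_{\pi(i)}$ at $d_i$ is full, and set $M_i=\mathrm{Ins}(M_{\pi(i)},d_i)$. Finally, toss a fair coin, and direct the edges that remain unresolved either all along or all against a fixed numbering of the variables.*

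The Scientist need not know $d_i$ when she reaches $x_i$. Lemma 3 shows that she always knows the span at $d_i$, which is enough to carry out the strategy.

**Theorem 2.** *Let*
$$c=c(\lambda)=\min_{b\in\{1,2,\dots\}}\frac{12+\lambda b(b-1)}{6(b+2)}.$$
*For all $N\ge1$ and $\lambda>0$, the value $V$ of the penalty game satisfies*
$$cN-2\le V\le cN+1.$$
*If $N$ exceeds a minimizing $b$, then $V\ge c(N+1)-1$.*

For $\lambda\ge2$ the last bound is Eberhardt's $(2N-1)/3$. For smaller penalties, accepting errors lowers the leading constant:

| Penalty | Best $b$ | Interventions per variable | Errors per variable |
|---|---|---|---|
| $\lambda\ge2$ | 1 | $2/3$ | $0$ |
| $6/7\le\lambda\le2$ | 2 | $1/2$ | $1/12$ |
| $1/2\le\lambda\le6/7$ | 3 | $2/5$ | $1/5$ |
| $1/3\le\lambda\le1/2$ | 4 | $1/3$ | $1/3$ |

Every $b$ is a minimizer for some $\lambda$. Hence neither constant in Theorem 1 can be lowered without raising the other.

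**Theorem 3.** *For $N\ge2$, the value of the cost game with hidden costs is exactly*
$$\frac23W-\frac{w_{N-1}+w_N}{6},$$
*and one strategy attains it for all lists of costs. With public costs, the value lies between $\frac23W-\sqrt{Ww_1}$ and this number.*

Unit costs give $(2N-1)/3$. The second statement shows that knowing the costs does not improve the leading term when $w_1=o(W)$.

The exact value requires a second strategy. Within a clique, the *flankers* of $x$ are the variables immediately before and after it in the true order. To *clear* $x$ in a clique is to manipulate it, unless all edges between $x$ and the rest of the clique are already resolved.

**Strategy B.** *Observe passively. In each component with at least two variables, draw a maximal clique $C_1$ uniformly. List the maximal cliques as $C_1,\dots,C_r$ so that, for $j>1$, the set $C_j\cap(C_1\cup\dots\cup C_{j-1})$ lies in one earlier clique. At stage $j$ the members of this set are called old, and the other members of $C_j$ are called new. Stage $j$ has three steps.*

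1. *Clear in $C_j$ every old variable that is not protected.*
2. *Visit the new variables in uniformly random order. Skip a variable if all its flankers in $C_j$ have been cleared during this stage. Otherwise clear it.*
3. *Protect each skipped variable $x$ independently with probability $1/(3s(x))$, where $s(x)=\frac{1-o/3}{1+a}$ and $x$ has $o$ old and $a$ new flankers.*

*Protection is permanent.*

In the original game, the passive observation can be replaced by a random intervention. This strengthens Eberhardt's theorem without changing its rules.

**Theorem 4.** *For $N\ge6$, the original game has a strategy that attains the value $(2N-1)/3$ and, in every DAG, manipulates each variable with probability at most $\frac23+\frac1{3N}$.*

## 6. Conclusion

The constant $2/3$ in Eberhardt's theorem can be guaranteed for each variable, and it is the first of a sequence of optimal rates $2/(b+2)$ that trade experiments for errors. Our results leave three questions open.

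1. What is the exact additive constant in the penalty game?
2. How large can the advantage of public over hidden costs be? Theorem 3 only bounds it by $\sqrt{Ww_1}$.
3. What is the value when public unequal costs and finite penalties are combined?

## Appendix: Proofs

Write $[G]_F$ for the information set after a passive observation and interventions on the members of $F$. A *v-structure* is a configuration $u\to v\leftarrow w$ with $u,w$ non-adjacent. An edge $u\to v$ is *covered* if $\mathrm{Pa}(v)=\mathrm{Pa}(u)\cup\{u\}$. We use four published facts.

**(F1)** The set $[G]_F$ consists of the DAGs that share with $G$ its adjacencies, its v-structures, and the parent set of each member of $F$ (Hauser and Bühlmann, 2012; restated in Hauser and Bühlmann, 2014, Theorem 1).

**(F2)** Reversing a covered edge gives a Markov equivalent DAG. Any two equivalent DAGs are joined by a sequence of such reversals that uses only edges on which they differ (Chickering, 1995, Lemma 1 and Theorem 2). Thus $[G]_F$ is the set reached from $G$ by reversing covered edges with no end in $F$.

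**(F3)** Draw resolved edges as arrows and unresolved edges as lines. The resulting graph has no cycle that contains an arrow and follows all its arrows forwards. Its components are chordal. The members of $[G]_F$ are obtained exactly by orienting each component, independently, without cycles or v-structures (Hauser and Bühlmann, 2012, Propositions 15 and 16).

**(F4)** A connected chordal graph has a perfect ordering that starts at any prescribed vertex. Its maximal cliques can be listed as in Strategy B, starting from any prescribed one (see Blair and Peyton, 1993).

By (F1) and (F3), the components can be analyzed separately. In Lemmas 2 to 6, therefore, $G$ denotes the true orientation of one component. It has no v-structures, so all its parent sets are cliques.

### Strategy A

Call a family of $\binom{b+2}{2}$ patterns *balanced* if every pair $(p,q)$ with $1\le q-p\le b+1$ is a span of exactly one member. The initial family in Strategy A is balanced, because $(p,q)$ is a span only of $p+(q-p)\mathbb Z$.

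**Lemma 1.** *Applying $\mathrm{Ins}(\cdot,d)$ to every member of a balanced family gives a balanced family.*

**Proof.** An insertion either lengthens a non-full span by one, or replaces a full span by two spans of length at most $b+1$. So the results are patterns. For $1\le q-p\le b+1$, the pair $(p,q)$ is a span of $\mathrm{Ins}(M,d)$ if and only if $M$ has the span listed below.

| Case | Span of $M$ |
|---|---|
| $q\le d$ | $(p,q)$ |
| $q=d+1$ | $(p,\ p+b+1)$ |
| $p\le d$ and $q\ge d+2$ | $(p,\ q-1)$ |
| $p=d+1$ | $(q-b-2,\ q-1)$ |
| $p\ge d+2$ | $(p-1,\ q-1)$ |

In each case exactly one member has the listed span. ∎

For fixed $M_0$, regard the $M_i$ for now as functions of $G$. Call $x_i$ *selected* if the span of $M_{\pi(i)}$ at $d_i$ is full, or equivalently if $d_i+1\in M_i$. Let $F_i$ be the set of selected variables among $x_1,\dots,x_i$. Call $u\in K_i$ *live in $K_i$* if all its parents among $x_1,\dots,x_i$ belong to $K_i$. Since $S_i$ is a clique, $S_i\subseteq K_{\pi(i)}$ whenever $S_i$ is non-empty.

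**Lemma 2.** *If $u$ is live in $K_i$, then its position in $K_i$ is a mark of $M_i$ if and only if $u$ is selected.*

**Proof.** Use induction on $i$. The position of $x_i$ is $d_i+1$, so the claim holds for $u=x_i$.

Otherwise $u\in S_i$. Put $j=\pi(i)$. The parents of $u$ among $x_1,\dots,x_j$ all lie in $S_i\subseteq K_j$. Hence $u$ is live in $K_j$, and its position $t$ in $K_j$ equals its position in $S_i$. Its position in $K_i$ is $t$ if $t\le d_i$, and $t+1$ otherwise. By the definition of $\mathrm{Ins}$, that position is a mark of $M_i$ exactly when $t$ is a mark of $M_j$. ∎

**Lemma 3.** *For every $i$:*

*(a) the span of $M_{\pi(i)}$ at $d_i$ is the same for all members of $[G]_{F_{i-1}}$;*

*(b) $M_0,\dots,M_i$ and $F_i$ are the same for all members of $[G]_{F_i}$.*

*Hence the Scientist can carry out Strategy A.*

**Proof.** Statement (b) is trivial for $i=0$. Assume it for $i-1$, and put $j=\pi(i)$.

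For (a), by (F2) it suffices to compare two members $G',G''$ that differ in one covered edge with no end in $F_{i-1}$. They have the same $d_i$ unless this edge joins $x_i$ to some $u\in S_i$. In that case, name them so that $u\to x_i$ in $G'$. Put $d=d_i(G')$, so that $d_i(G'')=d-1$.

In $G'$ we have $\mathrm{Pa}(x_i)=\mathrm{Pa}(u)\cup\{u\}$. Thus the parents of $u$ among $x_1,\dots,x_j$ are exactly the other $d-1$ parents of $x_i$ in $S_i$. So $u$ is live in $K_j$ and has position $d$ there. Since $u$ is not selected, Lemma 2 applied to $G'$ gives $d\notin M_j$. The spans at $d-1$ and at $d$ therefore coincide.

For (b), let $(p,q)$ be the common span. If it is not full, no member selects $x_i$, and $M_i$ arises by shifting the marks that are at least $q$, whatever $d_i$ is. If it is full, every member selects $x_i$, and $d_i$ is constant on $[G]_{F_i}$ by (F1). ∎

**Lemma 4.** *Let $u_1,\dots,u_m$ be the parents of $v$ in causal order, and put $u_{m+1}=v$. Let $x_i$ be the last of these $m+1$ variables in the perfect ordering. If $1\le t\le m$ and $M_i$ has a mark in $\{t,\dots,m+1\}$, then $u_t\to v$ is resolved in $[G]_{F_n}$.*

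**Proof.** All the $u_s$ lie in $K_i$, and every predecessor of $v$ in $K_i$ is a parent of $v$. So $u_s$ has position $s$ in $K_i$.

Suppose that $u_t\to v$ is unresolved. Every edge among $u_t,\dots,u_{m+1}$ lies on a directed path from $u_t$ to $v$, so all these edges are unresolved by (F3). In particular, none of these variables is selected.

Let $q\in\{t,\dots,m+1\}$ be a mark of $M_i$. By Lemma 2, $u_q$ is not live in $K_i$. But $x_i$ is live in $K_i$. So is each child of $x_i$ in $K_i$, because the other parents of that child are adjacent to $x_i$. Therefore $u_q$ precedes $x_i$. This gives $q\le d_i\le m$, and so $q$ is also a mark of $M_{\pi(i)}$.

The edges from $u_q,\dots,u_{d_i}$ to $x_i$ are unresolved. By (F3) and (F4), some $G'\in[G]_{F_n}$ directs all unresolved edges at $x_i$ away from $x_i$. Then $d_i(G')<q\le d_i(G)$. The spans of $M_{\pi(i)}$ at these two values differ, contrary to Lemma 3(a). ∎

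**Proof of Theorem 1.** Fix the true graph. The numbers $d_i$ and $\pi(i)$ do not depend on $M_0$. By Lemma 1 and induction, each $M_i$ is therefore a uniform member of a balanced family.

A given integer is the left end of $b+1$ possible spans. Hence $x_i$ is selected with probability
$$\frac{b+1}{\binom{b+2}{2}}=\frac{2}{b+2}.$$

A given set of $j+1$ consecutive integers is unmarked exactly when it lies strictly inside a span. For $j<b$ the number of possible such spans is $1+\dots+(b-j)=\binom{b-j+1}{2}$, and for $j\ge b$ there are none. The index $i$ in Lemma 4 does not depend on $M_0$. So the expected number of unresolved edges into $v$ is at most
$$\binom{b+2}{2}^{-1}\sum_{j=1}^{b-1}\binom{b-j+1}{2}=\frac{\binom{b+1}{3}}{\binom{b+2}{2}}=\frac{b(b-1)}{3(b+2)}.$$

The coin directs each of these edges wrongly with probability $1/2$. The declared graph is acyclic: by (F3) a cycle would consist of unresolved edges only, and these follow a linear order. For $b=1$ no edge remains unresolved, so the only random choice is among three initial patterns. ∎

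**Proof of Theorem 2.** Let $b$ be a minimizer. Theorem 1 gives $V\le cN+1$.

For the lower bound, put
$$c_m=\frac{12+\lambda m(m-1)}{6(m+2)},\qquad A(n)=\frac\lambda2\binom n2,$$
and, for $n\ge1$,
$$B(n)=1+\frac2n\sum_{i=0}^{n-1}A(i)=(n+1)c_{n-1}-1.$$
Direct calculation gives
$$A(n)-B(n)=\frac{\lambda(n-1)(n+4)}{12}-1=\frac{(n+1)(n+2)}2\,(c_n-c_{n-1}).$$
The middle expression increases with $n$ and is negative at $n=1$. Since $b$ is a minimizer, $A(n)\le B(n)$ for $1\le n\le b$, and $A(n)\ge B(n)$ for $n>b$. The identity also shows that the minimizers are the $b$ with $\lambda(b-1)(b+4)\le12\le\lambda b(b+5)$.

Define $f(n)=A(n)$ for $0\le n\le b$, and $f(n)=c(n+1)-1$ for $n>b$. We claim that for all $n\ge1$,
$$f(n)\le A(n)\qquad\text{and}\qquad f(n)\le1+\frac2n\sum_{i=0}^{n-1}f(i).\tag{1}$$
For $n\le b$ this follows from $A(n)\le B(n)$. For $n>b$, the inequality $c\le c_{n-1}$ gives $f(n)\le B(n)\le A(n)$. The second part of (1) is then an equality, because
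$$\sum_{i=0}^{n-1}f(i)=\frac n2\bigl(c(n+1)-2\bigr).$$
This formula holds at $n=b+1$ by the expression for $B(b+1)$, and adding $f(n)$ carries it from $n$ to $n+1$.

Now let Nature draw a complete DAG uniformly, and give the Scientist the passive observation for free. The manipulated variables cut the causal order into cells of unmanipulated variables. By (F1), she knows the members of each cell, and the orders inside the cells are conditionally independent and uniform. Let $\Phi$ be the sum of $f$ over the cell sizes.

An intervention in a cell of size $n$ leaves cells of sizes $i$ and $n-1-i$, with $i$ uniform on $\{0,\dots,n-1\}$. By (1), it lowers $\Phi$ by at most 1 in conditional expectation. When she stops, her declaration is wrong on each pair inside a cell with conditional probability at least $1/2$. By (1), her expected penalty is then at least $\Phi$. The game has bounded length, so her expected total loss is at least the initial value $f(N)$.

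For $N>b$ this is $c(N+1)-1$. For $N\le b$ it is $A(N)\ge(N+2)c_N-2\ge cN-2$. ∎

### Strategy B

**Lemma 5.** *Strategy B can be carried out, and after stage $j$ every edge of $C_j$ is resolved. For fixed $G$ and a fixed list of cliques, each new variable $x$ is skipped with probability $s(x)$ and protected with probability exactly $1/3$.*

**Proof.** The Scientist knows the position of each cleared variable in $C_j$, and the side of it on which $x$ lies. Let $p$ and $q$ be the positions of the nearest cleared variables before and after $x$, taking $0$ or $|C_j|+1$ if there is none. All flankers of $x$ are cleared exactly when $q-p=2$. So she can carry out step 2.

Consider two consecutive variables of $C_j$ after step 2. If both are old, their edge lies in an earlier clique and is resolved by induction. Otherwise at least one of them has been cleared. Thus all edges between consecutive variables are resolved, and the order of $C_j$ is known.

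She can therefore compute $s(x)$. It equals $1/3$ if $x$ has two flankers, and it is at least $1/2$ if $x$ has one. So step 3 uses a valid probability.

We prove the probability statements by induction on $j$. A new flanker visited before $x$ is cleared, because $x$ has not yet been cleared. Hence $x$ is skipped exactly when its old flankers are unprotected and its new flankers are visited before it. The second event has probability $1/(1+a)$ and is independent of the first. The first has probability $1-o/3$, provided that two old flankers are never both protected.

Let $y\to x\to z$ with $y,z$ old flankers. The first listed clique containing a given adjacent pair has at least one of the two as a new variable, since its old variables lie together in an earlier clique. Let $C_k$ be the first clique containing $y$ and $z$. Then $k<j$.

Suppose that some $t\in C_k$ lies between $y$ and $z$. Both $t$ and $x$ are parents of $z$, so they are adjacent. The first clique containing both has index at least $j$, so $t$ is old there. Then $x$ is new there, and that clique is $C_j$. But $x$ is the only variable between $y$ and $z$ in $C_j$, a contradiction.

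So $y$ and $z$ are consecutive in $C_k$, and at least one of them is new there. One of them was therefore cleared at stage $k$, and a cleared variable is never protected. It follows that $x$ is skipped with probability $s(x)$ and protected with probability $1/3$. ∎

Put $\sigma(v)=\frac23-P_G(v)$. Protected variables are never manipulated, so $\sigma(v)\ge0$. This remains true conditionally on the list of cliques.

**Lemma 6.** *In a component with at least two variables, some $v^*$ satisfies $\sigma(v^*)\ge\frac16$ and $\sum_{v\ne v^*}\sigma(v)\ge\frac16$.*

**Proof.** Let $e=e(C)$ be the last variable of a maximal clique $C$. The clique $\mathrm{Pa}(e)\cup\{e\}$ contains $C$ and so equals it. Hence the $r$ variables $e(C)$ are distinct.

Once the order of $C$ is known, every edge at $e$ is resolved. Indeed, a child $t$ of $e$ is non-adjacent to some $m\in C$, and reversing $e\to t$ would create the v-structure $m\to e\leftarrow t$. So if $e$ is new at the stage of $C$, then with probability at least $1/2$ it is skipped and never manipulated afterwards.

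Since $C=C_1$ with probability $1/r$, we obtain $\sigma(e(C))\ge\frac1{6r}$. A sink belongs to just one maximal clique, where it is last and always new. Every sink therefore has $\sigma\ge\frac16$. This proves the lemma if there are at least two sinks.

Suppose that $v^*$ is the only sink. For a variable $v$ with parents, write $\rho(v)$ for its last parent. All other parents of $v$ are parents of $\rho(v)$. By induction,
$$\text{the proper ancestors of }v\text{ are }\rho(v),\rho^2(v),\dots\tag{2}$$
Applied to $v^*$, this gives a directed path $v_1\to\dots\to v_n=v^*$ through all the variables. The source $v_1$ is not of the form $e(C)$.

With probability at least $1/r$, the clique $C_1$ contains $v_1$ and $v_2$. In that case $v_1$ is skipped with probability $1/2$. The covered edge $v_1\to v_2$ is resolved in stage 1, so if $v_1$ is skipped, then $v_2$ has been manipulated, by (F2). That experiment identifies the descendants of $v_2$, as the variables that depend on it. These include $v_3,\dots,v_n$. All edges at $v_1$ are thus resolved, and $v_1$ is never manipulated.

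Hence $\sigma(v_1)\ge\frac1{6r}$. Adding the $r-1$ variables $e(C)\ne v^*$ gives a total of at least $\frac16$. ∎

**Lemma 7.** *Let $G$ be a uniformly random complete DAG on $n\ge2$ variables. A strategy that never errs manipulates the variable in position $i$ with probability at least $2/3$ if $1<i<n$, and at least $1/2$ otherwise.*

**Proof.** For $1<i<n$, condition on the whole order except the arrangement of positions $i-1,i,i+1$. Only interventions on these three variables give information about their arrangement, so one is needed. The first hits position $i$ with probability $1/3$. Otherwise the other two variables remain in uniformly random order, and a second intervention is needed. It hits position $i$ with probability $1/2$. The total is $\frac13+\frac23\cdot\frac12=\frac23$.

For an end position, apply the same argument to that position and its neighbour. ∎

**Proof of Theorem 3.** If all components are singletons, Strategy B pays nothing. Otherwise take $v^*$ from Lemma 6. For any assignment $w(\cdot)$ of the costs, the expected loss is
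$$\frac23W-\sum_v\sigma(v)w(v)\le\frac23W-\frac{w(v^*)+\min_{v\ne v^*}w(v)}6\le\frac23W-\frac{w_{N-1}+w_N}6.$$

For hidden costs, let Nature draw a uniform complete DAG and attach the costs to positions in a fixed way, with $w_{N-1}$ and $w_N$ at the ends. Lemma 7 gives the matching lower bound. It holds even if each cost is disclosed when paid, since the position of a manipulated variable is disclosed anyway.

For public costs, assume $w_1>0$, and put $L=\lfloor\sqrt{W/w_1}\rfloor+1\ge2$. Nature divides the variables, in decreasing order of cost, into $\lfloor N/L\rfloor$ groups of size $L$ and leaves the rest isolated. Each group receives an independent uniform complete DAG, with no edges between groups.

By Lemma 7, group $j$ receives at least $(2L-1)/3$ interventions in expectation, each costing at least $w_{jL}$. Moreover,
$$L\sum_jw_{jL}\ge\sum_{i\ge L}w_i\ge W-(L-1)w_1.$$
The expected loss is therefore at least
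$$\Bigl(\frac23-\frac1{3L}\Bigr)\bigl(W-(L-1)w_1\bigr)\ge\frac23W-\frac W{3L}-\frac23(L-1)w_1\ge\frac23W-\sqrt{Ww_1}.\qquad∎$$

**Proof of Theorem 4.** Lemma 7 gives the lower bound $(2N-1)/3$.

For the upper bound, the Scientist first manipulates a uniformly random variable $u$. Let $G^u$ be $G$ without the edges into $u$. She learns $[G^u]_{\{u\}}$. Whether an edge not incident with $u$ is covered does not depend on the parents of $u$. By (F2), deleting the edges into $u$ is therefore a bijection from $[G]_{\{u\}}$ to $[G^u]_{\{u\}}$, and the two sets have the same unresolved edges.

She runs the stages of Strategy B on the components formed by these edges. If there are no such edges, she observes passively instead. In either case her second experiment leaves the edges into $u$ intact and so reveals them. From then on she knows as much as if she had begun with a passive observation. She thus identifies $G$, and each variable is manipulated with probability at most
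$$\frac1N+\Bigl(1-\frac1N\Bigr)\frac23=\frac23+\frac1{3N}.$$

It remains to count experiments. Put $h(1)=0$ and $h(m)=(2m-1)/3$ for $m\ge2$. This function is superadditive. By Lemma 6, a component of size $m$ receives at most $h(m)$ interventions in expectation.

Within each component of $[G]_\emptyset$, join each variable that has a parent there to its last such parent. This gives a forest. Extend it to a tree $T$ on all $N$ variables. If $y\to v$ is unresolved in $[G]_{\{u\}}$, then by (2) the path from $y$ to $v$ in $T$ is a directed path of $G$. By (F3), all its edges are unresolved, so it avoids $u$. Thus each component of $[G]_{\{u\}}$ other than $\{u\}$ lies in one connected part of $T-u$.

Let $\ell(u)$ be the number of leaves of $T$ adjacent to $u$. The sum of $h$ over the sizes of the parts of $T-u$ is
$$g(u)=\frac{2(N-1)-\deg_T(u)-\ell(u)}3.$$
Given $u$, the expected number of experiments is at most $\max\{2,1+g(u)\}$.

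If $T$ is not a star, then $g(u)\ge1$ for all $u$. Since $\sum_u\deg_T(u)=2N-2$ and $\sum_u\ell(u)\ge2$, the average over $u$ is at most $1+(2N-4)/3=(2N-1)/3$.

If $T$ is a star, the average is at most
$$\frac1N\Bigl(2+(N-1)\frac{2N}3\Bigr)=\frac{2N-2}3+\frac2N,$$
which is at most $(2N-1)/3$ for $N\ge6$. ∎
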